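# Dynamic Pricing with Separable Demand: Paying for the Context Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic pricing when expected demand is $f(p)+g(x)$, with a $\beta$-Hölder price effect $f$ and an unknown contextual effect $g$. For linear $g$ in dimension $\alpha$, Gong and Zhang obtain regret $\tilde{\mathcal O}(\sqrt\alpha\,T^{\frac{\beta+1}{2\beta+1}})$, so the costs of the two effects multiply. We show that they add: the minimax regret is $\tilde\Theta(T^{\frac{\beta+1}{2\beta+1}}+\sqrt{\alpha T})$. More generally, any online regression method with square-loss regret $\mathcal R$ gives pricing regret $\tilde{\mathcal O}(T^{\frac{\beta+1}{2\beta+1}}+\sqrt{T\mathcal R})$. For $\beta\ge2$, quadratic growth of the revenue loss improves this to $\tilde{\mathcal O}(T^{\frac{2\beta-1}{4\beta-3}}+\mathcal R)$. Both bounds are optimal up to logarithms for linear, sparse and Hölder contextual effects. Contexts may be adversarial, and a model error $\varepsilon$ costs $\tilde{\mathcal O}(\varepsilon T)$ in every dimension. The policy does not need to know $\mathcal R$, $\varepsilon$ or the Hölder constant.

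## 1 Introduction

An online seller usually knows something about a sale before setting its price, such as the customer's profile, the season, or what competitors charge. A simple way to use this information is to model expected demand as a price effect plus a contextual effect. The seller must learn both while earning revenue.

Gong and Zhang [1] study the demand $f(p)+\mu^\top x$, where $f$ is Hölder smooth and $x\in\mathbb R^\alpha$. They cut the price range into short intervals and fit, on each interval, a polynomial and a separate copy of $\mu$. Their regret bound is $\sqrt\alpha$ times the context-free rate, which improves the factor $\alpha$ in [2]. Yet $\mu$ is the same on every interval. A seller who knew $f$ would not need to experiment at all, because a sale at any price would give a noisy reading of $\mu^\top x$. This suggests a question. *Can a seller who does not know $f$ learn the context as cheaply as one who does?*

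There are two obstacles to sharing the contextual effect across intervals. A good policy sends different contexts to different prices, so errors in $f$ and errors in the contextual effect can hide each other. Also, in the usual analysis of a joint linear model, the polynomial approximation error is multiplied by the square root of the number of parameters, which destroys the optimal rate.

We answer the question affirmatively, for an arbitrary contextual effect $g$. Our policy learns only *differences* of $f$, by tossing a coin between a candidate price and an anchor price. The context cancels in this comparison. The context changes revenue by a linear function of price, and we use this to show that a few anchors can serve all contexts at small cost. The remaining unknown in a round is one number, the demand at the anchor, and ordinary online regression predicts it.

The main results are the following.

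- **A sum rule.** Pricing regret is at most the context-free rate plus a supervised-learning term (Theorem 3.1). For linear $g$, a polynomial-time policy attains $\tilde{\mathcal O}(T^{\frac{\beta+1}{2\beta+1}}+\sqrt{\alpha T})$ with no distributional assumption on contexts.
- **Faster rates under curvature.** With a coarser partition, the same policy improves both terms when the revenue loss grows quadratically (Theorem 3.2).
- **Matching lower bounds.** Each term is necessary (Theorem 3.3). This gives the minimax rates for linear, sparse and Hölder $g$ (Corollary 4.2).
- **Adaptivity.** Up to logarithms, not knowing the complexity of $g$ costs nothing, and the cost of misspecification is free of $\alpha$.

### 1.1 Related work

**Nonparametric and separable demand.** Without contexts, Wang, Chen and Simchi-Levi [4] established the rate $T^{\frac{\beta+1}{2\beta+1}}$. Bu, Simchi-Levi and Wang [2] found the optimal dependence on $T$ when one of the two effects is linear. In particular, the term $T^{\frac{\alpha}{2\beta_g+\alpha}}$ in Corollary 4.2 appears there for linear $f$. Their journal paper [3] also treats two nonparametric effects, with matching bounds in certain parameter regimes. We give one reduction for every class of contextual effects, and determine the joint dependence on the horizon and the complexity of the class.

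**Valuation models.** Another line of work places the context inside the curve, as in $f(p-\mu^\top x)$. Under strong unimodality, Fan et al. [5] prove regret $\tilde{\mathcal O}(T^{\frac{2\beta-1}{4\beta-3}}+\sqrt{\alpha T})$ and a matching lower bound in $T$. This is the closest earlier separation of the two costs that we know. The exponent $\frac{2\beta-1}{4\beta-3}$ comes from their work, and our lower bound for it adapts their idea of hiding one bit near each optimal price. Gong et al. [6] treat multimodal revenue in fixed dimension. Neither the valuation model nor the separable model contains the other.

**Contextual bandits.** Layered elimination is due to Auer [7], and its tolerance of unknown bias is used in [8, 1]. Cancelling an action-independent term by randomization appears in [9, 10], and for prices in [11]. Foster and Rakhlin [12] reduce contextual bandits to online regression with regret $\sqrt{KT\mathcal R}$ for $K$ actions, which is again a product. In general bandit models, misspecification is amplified by the square root of the dimension [13], and model selection has a polynomial cost [14]. Neither loss occurs for the contextual effect here.

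**Notations.** We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, $\|z\|_M^2=z^\top Mz$ and $\ell=\ln(1+T)$. The constants $c,C>0$ depend only on $\beta$ and may change between occurrences. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide such constants and logarithmic factors.

## 2 Basic Setting

There are $T\ge8$ rounds. Prices lie in $\mathcal I=[p_{min},p_{max}]$, scaled so that $\mathcal I\subseteq[0,1]$. In round $t$ the environment chooses a context $x_t\in\mathcal X$ and a mean demand curve $\bar d_t:\mathcal I\to[0,1]$. Both may depend on all earlier rounds. The seller sees $x_t$, posts a possibly random price $p_t$, and observes a demand $d_t\in[0,1]$ with conditional mean $\bar d_t(p_t)$. The regret is
$$Reg(T)=\sum_{t=1}^T\Big(\sup_{p\in\mathcal I}p\,\bar d_t(p)-p_t\,\bar d_t(p_t)\Big).$$

**Assumption 2.1 (Separability).** There are fixed functions $f:\mathcal I\to[0,1]$ and $g:\mathcal X\to[-1,1]$, and a number $\varepsilon\in[0,1]$, such that $|\bar d_t(p)-f(p)-g(x_t)|\le\varepsilon$ for all $t$ and $p$.

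**Assumption 2.2 (Smoothness).** For some $\beta\ge1$ and $k=\lceil\beta\rceil-1$, the function $f$ has $k$ derivatives and $|f^{(k)}(p)-f^{(k)}(q)|\le L|p-q|^{\beta-k}$ on $\mathcal I$.

The seller knows $T$ and $\beta$, but not $f$, $g$, $L$ or $\varepsilon$. We write $rev_t(p)=p(f(p)+g(x_t))$.

Prior knowledge about $g$ enters only through a *forecaster*. This is a deterministic rule that maps a list of labeled examples and a new input $z\in\mathcal I\times\mathcal X$ to a prediction in $[-1,2]$.

**Assumption 2.3 (Online regression).** There are a class $\mathcal H$ of real functions on $\mathcal I\times\mathcal X$ and numbers $R(H)\ge0$ with the following property. On every sequence of at most $T$ examples $(z_i,y_i)$ with $y_i\in[-1,2]$, the successive predictions $\hat y_i$ satisfy
$$\sum_i(\hat y_i-y_i)^2-\sum_i(H(z_i)-y_i)^2\le R(H)\qquad\text{for all }H\in\mathcal H .$$

The cost of regression on a given instance is
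$$\mathcal R=\inf_{H\in\mathcal H}\Big\{R(H)+T\sup_{p,x}|H(p,x)-f(p)-g(x)|^2\Big\}.$$
This number is used only in the analysis. Section 4 bounds it for standard forecasters.

## 3 Anchored Layered Pricing

We first describe the policy and then prove upper and lower bounds on regret. Proofs are in Appendix A.

### 3.1 Algorithm design

In each round the policy shrinks a set of candidate prices through successive layers. At each layer, it either runs one comparison or discards prices whose estimated revenue is low.

**Bins and cells.** Fix an integer $1\le N<T$. Divide $\mathcal I$ into $N$ *bins* of length $h=(p_{max}-p_{min})/N$, and let $j(p)$ be the bin containing $p$. All posted prices belong to the grid
$$\mathcal P=\{p_{min}+ih/T:\ i=0,\dots,NT\}.$$
A *cell* is a subinterval of $\mathcal I$ of the form $p_{min}+(h/T)[\,i2^n,(i+1)2^n]$, with integers $i,n\ge0$.

For $A\subseteq\mathcal P$ with at least two points, let $J(A)$ be the leftmost among the longest cells contained in $[\min A,\max A]$. An interval of length $4|J(A)|$ would contain a cell twice as long as $J(A)$. Therefore
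$$|J(A)|\le\max A-\min A<4|J(A)|,\tag{1}$$
and every point of $A$ lies within distance $3|J(A)|$ of $J(A)$.

**Anchor prices.** Round $t$ *visits* the pair $(s,J)$ when its candidate set $A_{t,s}$ at layer $s$ has $J(A_{t,s})=J$. Each pair keeps an anchor price, which is redrawn on its $2^i$-th visit for $i=0,1,2,\dots$. On that visit, choose uniformly one of the visits numbered in $(2^{i-1},2^i]$. If the chosen visit took place in round $\tau$, the anchor becomes $\min A_{\tau,s}$, and we call $\tau$ its *donor*. The new anchor is used at once.

An anchor may come from a different context and need not be a current candidate. The next lemma shows why it is still safe to post. Let $\Delta_t(p)=\max_{q\in\mathcal P}rev_t(q)-rev_t(p)$.

**Lemma 3.1.** *Suppose that $J(A)=J(A')$, that $\Delta_t\le E$ on $A$, and that $\Delta_\tau\le E'$ on $A'$. Then $\Delta_t\le4(E+E')$ on $A'$.*

**Regression on differences.** Let $\phi(p)\in\mathbb R^{k+1}$ list the Chebyshev polynomials of degrees $0,\dots,k$, evaluated at $p$ after rescaling its bin to $[-1,1]$. Put
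$$D=2k+2,\qquad\psi(p,a)=D^{-1/2}\big(\phi(p),-\phi(a)\big),$$
so that $\|\psi\|_2\le1$. We keep a separate ridge regression for each index $\nu=(s,|J|,j(p),j(a))$. If its samples are $(\psi_i,o_i)$, then
$$\Lambda_\nu=I+\sum_i\psi_i\psi_i^\top,\qquad\hat\theta_\nu=\Lambda_\nu^{-1}\sum_io_i\psi_i .$$
Contexts do not appear in these regressions. The remaining parameters are
$$S=\Big\lceil\tfrac12\log_2\tfrac TN\Big\rceil,\qquad\rho_s=2^{-(s+S)/2},\qquad\gamma=4\sqrt D+\sqrt{(D+10)\ell}.$$

---

**Algorithm 1: Anchored Layered Pricing**

Start $S$ copies of the forecaster. In each round $t$:

1. Observe $x_t$, and set $s=1$ and $A_{t,1}=\mathcal P$.
2. *(Exploit.)* If $s=S+1$ or $|A_{t,s}|=1$, post $\min A_{t,s}$ and go to step 6.
3. *(Anchor.)* Visit $(s,J)$ with $J=J(A_{t,s})$, and let $a=a_{t,s}$ be its anchor. Write $\nu(p)=(s,|J|,j(p),j(a))$.
4. *(Compare.)* If some $p\in A_{t,s}$ has $\gamma\|\psi(p,a)\|_{\Lambda_{\nu(p)}^{-1}}>\rho_s$, take the smallest such $p$ and draw a fair sign $\sigma_t$. Post $p$ if $\sigma_t=1$, and post $a$ otherwise. Add the sample $(\psi(p,a),\sigma_t(2d_t-1))$ to regression $\nu(p)$, and go to step 6.
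5. *(Eliminate.)* Let $\hat\delta_{t,s}(p)$ be $\psi(p,a)^\top\hat\theta_{\nu(p)}$ clipped to $[-1,1]$. Let $\hat y_{t,s}$ be the prediction of copy $s$ at $(a,x_t)$. With $\hat r(p)=p(\hat y_{t,s}+\hat\delta_{t,s}(p))$, set
$$A_{t,s+1}=\Big\{p\in A_{t,s}:\ \hat r(p)\ge\max_{q\in A_{t,s}}\hat r(q)-3\cdot2^{-s}\Big\}.$$
Increase $s$ by one and return to step 2.
6. *(Train.)* Set $s_t=s$. Unless a sign was drawn and equals $-1$, give each copy $r<s_t$ the example with input $(a_{t,r},x_t)$ and label $d_t-\hat\delta_{t,r}(p_t)$.

---

Apart from the forecaster, the running time is polynomial in $T$.

**Accuracy of the comparisons.** The observation in step 4 has mean $\bar d_t(p)-\bar d_t(a)$, which is within $2\varepsilon$ of $f(p)-f(a)$ in every context. There are $N^2$ pairs of bins, but shared anchors ensure that only $\tilde{\mathcal O}(N)$ of them are ever compared.

**Lemma 3.2.** *Each regression at layer $s$ receives at most $2D\gamma^2\ell/\rho_s^2$ samples. The total number $n_s$ of comparisons at layer $s$ is at most $CN\ell^42^{s+S}$.*

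Elimination at layer $s$ would need only accuracy $2^{-s}$. We use the finer accuracy $\rho_s$ because the same estimates correct the training labels in step 6. This is affordable: a comparison at layer $s$ loses about $2^{-s}$, and $2^{-s}n_s=\tilde{\mathcal O}(\sqrt{NT})$ at every layer. As a result, the forecaster needs no exploration of its own.

In the remaining lemmas we assume $L(2/N)^\beta\le1$. Otherwise Theorems 3.1 and 3.2 follow from $Reg(T)\le T$. Put
$$w_{t,s}=\max A_{t,s}-\min A_{t,s},\qquad\omega=LN^{1-\beta}.$$

**Lemma 3.3.** *There are a constant $C_0\ge1$ and an event $\Gamma$ of probability at least $1-1/T$ on which, for all $t$, $s<s_t$ and $p\in A_{t,s}$,*
$$|\hat\delta_{t,s}(p)-f(p)+f(a_{t,s})|\le\rho_s+B_{t,s},\qquad B_{t,s}:=C_0\sqrt\ell\,\big(\omega\min\{w_{t,s},1/N\}+\varepsilon\big).$$

In particular, $B_{t,s}\le\bar B:=C_0\sqrt\ell\,(LN^{-\beta}+\varepsilon)$.

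### 3.2 Regret analysis

The forecaster supplies no confidence intervals, so step 5 may discard the best price. We track the resulting loss. For $s<s_t$, define the forecast error and the *excess error* by
$$e_{t,s}=\hat y_{t,s}-f(a_{t,s})-g(x_t),\qquad v_{t,s}=\big(w_{t,s}|e_{t,s}|+2B_{t,s}-2^{-s}\big)_+ .$$
Let $Y_{t,s}=\sum_{r<s}v_{t,r}$ and $Y_t=Y_{t,s_t}$.

**Lemma 3.4.** *On $\Gamma$, for all $t$ and $s\le s_t$,*
$$\min_{A_{t,s}}\Delta_t\le Y_{t,s},\qquad\max_{A_{t,s}}\Delta_t\le12\cdot2^{-s}+Y_{t,s}.$$

A round with a large excess error may donate a poor anchor that is then used many times. Because donors are drawn at random, this costs only a constant factor per layer in expectation.

**Lemma 3.5.** $\ \mathbb E[Reg(T)]\le C\ell^5\sqrt{NT}+C\ell\,\mathbb E\sum_tY_t+2\varepsilon T.$

It remains to bound the forecast errors.

**Lemma 3.6.** *For each $s\in[S]$,* $\ \mathbb E\sum_{t:\,s<s_t}e_{t,s}^2\le C\big(\mathcal R+T\rho_s^2+T\bar B^2\big).$

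These lemmas give the main result.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, Algorithm 1 satisfies*
$$\mathbb E[Reg(T)]\le C\ell^5\Big(\sqrt{NT}+LTN^{-\beta}+\sqrt{T\mathcal R}+\varepsilon T\Big).$$
*With $N=\lceil T^{\frac1{2\beta+1}}\rceil$, this is*
$$\tilde{\mathcal O}\Big((1+L)T^{\frac{\beta+1}{2\beta+1}}+\sqrt{T\mathcal R}+\varepsilon T\Big).$$

**Quadratic growth.** Theorem 3.1 allows multimodal and flat revenue. The following condition holds, for example, when revenue is strongly concave.

**Assumption 3.1.** For some $\kappa\in(0,1]$ and every $t$, there is a price $p_t^*\in\mathcal I$ with $rev_t(p_t^*)-rev_t(p)\ge\kappa(p-p_t^*)^2$ for all $p\in\mathcal I$.

Candidate sets are then short. In $v_{t,s}$, both the forecast error and the polynomial bias are multiplied by the length of the set, so both now enter the regret squared.

**Theorem 3.2.** *If Assumption 3.1 also holds, Algorithm 1 satisfies*
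$$\mathbb E[Reg(T)]\le\frac{C\ell^5}{\kappa}\Big(\sqrt{NT}+L^2TN^{2-2\beta}+\mathcal R+\varepsilon T\Big).$$
*For $\beta\ge2$ and $N=\lceil T^{\frac1{4\beta-3}}\rceil$, this is*
$$\tilde{\mathcal O}\Big(\kappa^{-1}\big[(1+L^2)T^{\frac{2\beta-1}{4\beta-3}}+\mathcal R+\varepsilon T\big]\Big).$$

The algorithm does not use $\kappa$.

**Lower bound.** We measure a class of contextual effects by the number of signs that it can hide at the noise level.

**Definition 3.1.** For $m\le T$, a class $\mathcal G$ is *$m$-rich* if there are independent random contexts $x_1,\dots,x_T$ and a type map $i:\mathcal X\to[m]$ with two properties. Each type occurs at most $2T/m$ times in expectation. For every $\sigma\in\{\pm1\}^m$, some $g\in\mathcal G$ satisfies $g(x_t)=\frac1{20}\sigma_{i(x_t)}\sqrt{m/T}$ for all $t$.

**Theorem 3.3.** *Let $\mathcal I=[1/2,1]$, $\varepsilon=0$ and $L\ge L_0$, where $L_0$ depends only on $\beta$. Let $\mathcal G$ be $m$-rich and contain the zero function. Fix any policy.*

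*(i) Some instance with $g\in\mathcal G$ has*
$$\mathbb E[Reg(T)]\ge c\big(T^{\frac{\beta+1}{2\beta+1}}+\sqrt{mT}\big).$$

*(ii) Suppose that $\beta\ge2$ and that some member of $\mathcal G$ takes every value in $[0,1/8]$. Then some instance with $g\in\mathcal G$ satisfies Assumption 3.1 with $\kappa=1/4$ and has*
$$\mathbb E[Reg(T)]\ge c\big(T^{\frac{2\beta-1}{4\beta-3}}+m\big).$$

The terms $\sqrt{mT}$ and $m$ are proved for a seller who knows $f$. Upper bounds that match them therefore answer the question in the introduction.

## 4 Linear and General Contextual Effects

We call $g$ *linear* if $\mathcal X$ lies in the unit ball of $\mathbb R^\alpha$ and $g(x)=\mu^\top x$ with $\|\mu\|_2\le\sqrt T$. As always, $|g|\le1$ on $\mathcal X$. For other effects, fix a prior $\pi$ on a countable set of functions $g_0:\mathcal X\to[-1,1]$, and define
$$\mathcal C(g)=\inf_{g_0}\big\{\ln(1/\pi(g_0))+T\|g-g_0\|_\infty^2\big\}.$$

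**Proposition 4.1.** *Let $N'\ge1$ be an integer.*

*(i) For linear $g$, a polynomial-time forecaster has $\mathcal R\le C\ell(\alpha+N')+L^2T(N')^{-2\beta}$.*

*(ii) For every prior $\pi$, some forecaster has $\mathcal R\le C\big(\mathcal C(g)+\ell N'+L^2T(N')^{-2\beta}\big)$ for all $g$.*

We take $N'=\lceil T^{\frac1{2\beta+1}}\rceil$. The part of $\mathcal R$ that comes from $f$ is then absorbed by the leading terms of Theorems 3.1 and 3.2.

**Corollary 4.1.** *For linear $g$ and arbitrary contexts, a polynomial-time policy that knows neither $L$ nor $\varepsilon$ has*
$$\mathbb E[Reg(T)]=\tilde{\mathcal O}\Big((1+L)T^{\frac{\beta+1}{2\beta+1}}+\sqrt{\alpha T}+\varepsilon T\Big).$$

**Comparison to existing works.** For i.i.d. contexts with an invertible Gram matrix, the bound in [1] is
$$\tilde{\mathcal O}\Big(\sqrt\alpha\,(1+L)T^{\frac{\beta+1}{2\beta+1}}+\sqrt\alpha\,\varepsilon T\Big).$$
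Corollary 4.1 removes both factors $\sqrt\alpha$ and both conditions on the contexts. Up to $T^{\frac1{2\beta+1}}$ features can be used without changing the context-free rate. For example, when $\beta=2$ and $\alpha=T^{1/5}$, the bound falls from $T^{7/10}$ to $T^{3/5}$.

If $L$ is known, taking $N$ and $N'$ of order $1+(L^2T)^{\frac1{2\beta+1}}$ replaces $1+L$ by $L^{\frac1{2\beta+1}}$, the dependence found in [2]. Our logarithmic factors are larger than those in [1], and we do not track the dependence on $\beta$.

One special case has a shorter route. If $g$ is linear, $\beta\le2$, $\varepsilon=0$ and contexts are fixed in advance, one can apply [7] with one parameter for each point of a price grid. That discretization stops improving at $T^{3/5}$, and it does not cover general $g$.

### 4.1 Minimax rates and adaptivity to the contextual effect

**Corollary 4.2.** *Fix $\mathcal I=[1/2,1]$, $\varepsilon=0$ and $L\ge L_0$. Up to logarithmic factors, the minimax expected regret is as follows. In the last row, constants may also depend on $\alpha$ and $\beta_g$.*

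| Contextual effect | No shape condition, $\beta\ge1$ | Assumption 3.1 with $\kappa=\frac14$, $\beta\ge2$ |
|---|---|---|
| Linear, $\alpha\le T$ | $T^{\frac{\beta+1}{2\beta+1}}+\sqrt{\alpha T}$ | $T^{\frac{2\beta-1}{4\beta-3}}+\alpha$ |
| Linear, at most $\alpha_0\le\min\{\alpha,T\}$ nonzero coefficients | $T^{\frac{\beta+1}{2\beta+1}}+\sqrt{\alpha_0T}$ | $T^{\frac{2\beta-1}{4\beta-3}}+\alpha_0$ |
| Unit Hölder ball on $[0,1]^\alpha$, exponent $\beta_g>0$ | $T^{\frac{\beta+1}{2\beta+1}}+T^{\frac{\beta_g+\alpha}{2\beta_g+\alpha}}$ | $T^{\frac{2\beta-1}{4\beta-3}}+T^{\frac{\alpha}{2\beta_g+\alpha}}$ |

*For either column and any list of at most $T$ such classes, one policy attains the rate of every class on the list.*

The two kinds of smoothness thus behave differently. Adaptation to the smoothness of the price effect is in general impossible without further assumptions [15], which is why [1] assumes self-similarity. Adaptation to the smoothness or sparsity of the contextual effect needs no such assumption. We make no efficiency claim for the forecaster of Proposition 4.1(ii).

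## 5 Discussion

We record four further consequences.

**Customer types.** For $K$ types with unrelated demand curves, [1] gives the rate $K^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}$. If the curves differ by additive constants and $K\le T$, encode the types as basis vectors. The minimax rate is then $\tilde\Theta(T^{\frac{\beta+1}{2\beta+1}}+\sqrt{KT})$.

**A moving market level.** Let $x_t=t$, and let $g$ have total variation at most $V\in[1,T]$. Den Boer [16] studies such a market with a known price effect. For $\eta=(V/T)^{1/3}$, the function $g$ is within $2\eta$ of a step function with at most $1+V/\eta$ pieces and values in $T^{-1}\mathbb Z\cap[-1,1]$. Choose the number of pieces uniformly, and then such a function uniformly. This prior has $\mathcal C(g)=\tilde{\mathcal O}(V^{2/3}T^{1/3})$. For $\varepsilon=0$ and fixed $L$, the regret is therefore
$$\tilde{\mathcal O}\big(T^{\frac{\beta+1}{2\beta+1}}+V^{1/3}T^{2/3}\big),$$
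without knowledge of $V$. The rate is optimal, since consecutive blocks of rounds show that the class is $\lfloor V^{2/3}T^{1/3}\rfloor$-rich.

**Competitors.** In [1], observed competitor prices are treated as draws from a market distribution that the seller cannot affect. Corollary 4.1 allows them to react to the seller's earlier prices. The benchmark is the best response to the prices observed in each round.

**Model misspecification.** The term $\varepsilon T$ is necessary. On $[1/2,1]$, the demand $1/(3p)$ has constant revenue. Raise it by $\varepsilon\le1/3$ at a single uniformly random price. A policy almost surely never posts that price, and so loses at least $\varepsilon T/2$.

## 6 Conclusion

With separable demand, experiments are needed only for the price effect. The contextual effect adds a supervised-learning term, and for the classes above this term is what a seller who knew $f$ would pay. Lemmas 3.1 and 3.2 rely on the price being a scalar and on the context changing revenue linearly in that price. We do not know whether the sum rule holds at every smoothness level for several products, or when the context also changes price sensitivity.

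## A Proofs

### A.1 Proofs of the upper bounds

We use throughout that $\sqrt{T/N}\le2^S\le2\sqrt{T/N}$, that $S\le C\ell$, and that $2^{-S}\le\rho_s\le2^{-s}$ for $s\le S$.

**Proof of Lemma 3.1.** The terms containing $f(p)$ cancel in $u(p)=\Delta_t(p)-\Delta_\tau(p)$, so $u$ is affine in $p$. Both gaps are nonnegative on $\mathcal P$. Hence $u\le E$ on $A$ and $u\ge-E'$ on $A'$.

These inequalities extend to the convex hulls of $A$ and $A'$, so both hold on the common cell $J$. The slope of $u$ is therefore at most $(E+E')/|J|$ in absolute value. By (1), every $a\in A'$ is within $3|J|$ of $J$. Thus
$$\Delta_t(a)=u(a)+\Delta_\tau(a)\le E+3(E+E')+E'.\qquad\square$$

**Proof of Lemma 3.2.** Adding a sample $\psi$ multiplies $\det\Lambda_\nu$ by $1+u$, where $u=\|\psi\|^2_{\Lambda_\nu^{-1}}$. Step 4 gives $\rho_s^2/\gamma^2<u\le1$, so $\ln(1+u)\ge\rho_s^2/(2\gamma^2)$. Since $0\le\ln\det\Lambda_\nu\le D\ell$, the first claim follows.

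Now fix a layer and a cell length $|J|$. We count the pairs $(j(p),j(a))$ that can occur. By (1), all candidates and anchors used at a cell $J$ lie in the concentric interval of length $7|J|$.

- If $|J|\le h$, then $|j(p)-j(a)|\le8$. This gives at most $17N$ pairs.
- If $|J|>h$, there are at most $Nh/|J|$ cells. Each has at most $1+\log_2T$ anchors over the whole horizon, and its candidates meet at most $7|J|/h+2\le9|J|/h$ bins. This gives at most $9N(1+\log_2T)$ pairs.

There are at most $1+2\log_2T$ cell lengths. So at most $CN\ell^2$ regressions are used at layer $s$, and each receives at most $C\ell^22^{s+S}$ samples. $\square$

**Proof of Lemma 3.3.** Fix an index $\nu=(s,|J|,j,j')$, and let $p$ and $a$ lie in bins $j$ and $j'$.

*Approximation.* If $|j-j'|\le1$, use on both bins the Taylor polynomial of their union from Lemma B.1. The resulting error in $f(p)-f(a)$ is at most $L(2h)^{\beta-1}|p-a|$, and $|p-a|\le2h$. If $|j-j'|\ge2$, use the Taylor polynomial of each bin. The error is then at most $2Lh^\beta$, and $|p-a|\ge h$.

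Because $L(2/N)^\beta\le1$, these polynomials are bounded by $2$ on their bins. By Lemma B.1, their Chebyshev coefficient vectors have squared norm at most $8$. Hence there is a deterministic $\theta_\nu$ with $\|\theta_\nu\|_2\le4\sqrt D$ and
$$|f(p)-f(a)-\psi(p,a)^\top\theta_\nu|\le2^\beta\omega\min\{|p-a|,1/N\}.\tag{2}$$

Every pair used with index $\nu$ has $|p-a|\le7|J|$. Given everything before the sign is drawn, the observation in step 4 lies in $[-1,1]$ and has mean $\bar d_t(p)-\bar d_t(a)$. So the samples have the form $o_i=\psi_i^\top\theta_\nu+\zeta_i+\eta_i$, where $\eta_i$ is conditionally centered and 1-sub-Gaussian, and
$$|\zeta_i|\le b:=7\cdot2^\beta\omega\min\{|J|,1/N\}+2\varepsilon .$$

*Concentration.* There are at most $S(1+2\log_2T)N^2\le T^4$ indices. Apply Lemma B.2 to each with failure probability $T^{-5}$, using the zero vector in rounds that add no sample. Let $\Gamma$ be the event that all these bounds hold. On $\Gamma$, at all times,
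$$\Big\|\sum_i\eta_i\psi_i\Big\|_{\Lambda_\nu^{-1}}+\|\theta_\nu\|_{\Lambda_\nu^{-1}}\le\gamma .$$
We have $\hat\theta_\nu-\theta_\nu=\Lambda_\nu^{-1}(\sum_i\eta_i\psi_i+\sum_i\zeta_i\psi_i-\theta_\nu)$. Also $\sum_i(\psi^\top\Lambda_\nu^{-1}\psi_i)^2\le\|\psi\|^2_{\Lambda_\nu^{-1}}$ for every $\psi$. With $n$ samples, Cauchy–Schwarz therefore gives
$$|\psi^\top(\hat\theta_\nu-\theta_\nu)|\le(\gamma+b\sqrt n)\,\|\psi\|_{\Lambda_\nu^{-1}}.$$

When step 5 is reached, $\|\psi(p,a)\|_{\Lambda_\nu^{-1}}\le\rho_s/\gamma$. By Lemma 3.2, the right side is then at most $\rho_s+b\sqrt{2D\ell}$. Add the error (2), which is at most $b$, and use $|J|\le w_{t,s}$. Clipping cannot increase the error, since $f(p)-f(a)\in[-1,1]$. $\square$

**Proof of Lemma 3.4.** We drop the index $t$ and use induction on $s$. For $s=1$, the minimum is $0$ and the maximum is at most $3$.

Let $s<s_t$. By Lemma 3.3, $|\hat r(p)-rev(p)-pe_s|\le\rho_s+B_s$ on $A_s$. Hence, for $p,q\in A_s$,
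$$\big|[\hat r(p)-\hat r(q)]-[rev(p)-rev(q)]\big|\le w_s|e_s|+2\rho_s+2B_s\le3\cdot2^{-s}+v_s.\tag{3}$$
Let $q$ maximize $rev$ on $A_s$, and let $\hat q$ maximize $\hat r$ on $A_s$. The price $\hat q$ survives. If $q$ does not survive, then $\hat r(\hat q)-\hat r(q)>3\cdot2^{-s}$, and (3) gives $rev(q)-rev(\hat q)\le v_s$. In either case, $\min_{A_{s+1}}\Delta\le Y_s+v_s=Y_{s+1}$.

Every survivor $p$ has $\hat r(q)-\hat r(p)\le3\cdot2^{-s}$. By (3),
$$\Delta(p)\le\Delta(q)+6\cdot2^{-s}+v_s\le12\cdot2^{-(s+1)}+Y_{s+1}.\qquad\square$$

**Proof of Lemma 3.5.** *Discretization.* By Lemma B.1, $f$ is Lipschitz on each closed bin with constant $4k^2/h+Lh^{\beta-1}\le C/h$. The grid has spacing $h/T$, so
$$\max_{\mathcal I}rev_t-\max_{\mathcal P}rev_t\le C/T.\tag{4}$$
It follows that $Reg(T)\le\sum_t\Delta_t(p_t)+2\varepsilon T+C$. The complement of $\Gamma$ contributes at most $3$ to the expectation of the sum.

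*One round.* Work on $\Gamma$. If round $t$ posts its price in step 2, Lemma 3.4 gives $\Delta_t(p_t)\le6\cdot2^{-S}+Y_t$.

Suppose instead that it compares at layer $s$. Let $\tau(t,s)$ be the donor of its anchor. The two rounds have the same cell at layer $s$. Lemmas 3.1 and 3.4 then give, for either sign,
$$\Delta_t(p_t)\le96\cdot2^{-s}+4Y_{t,s}+4Y_{\tau(t,s),s}.$$
Let $\mathcal V_s$ be the set of rounds that perform step 3 at layer $s$. Summing over rounds,
$$\sum_t\Delta_t(p_t)\le6T2^{-S}+96\sum_{s=1}^S2^{-s}n_s+4\sum_tY_t+4\sum_{s=1}^S\sum_{t\in\mathcal V_s}Y_{\tau(t,s),s}.\tag{5}$$
By Lemma 3.2, the first two terms are at most $C\ell^5\sqrt{NT}$.

*Donors.* The variables $Y_{t,s}$ are defined and nonnegative also outside $\Gamma$. We may therefore bound the last term of (5) by its unconditional expectation.

Consider the draw on the $2^i$-th visit to $(s,J)$. Its anchor serves at most $2^i$ visits, whatever the later contexts are. The donor is uniform on a block of at least $2^{i-1}$ visits, whose values $Y_{\tau,s}$ are all determined before the draw. So the conditional expectation of this anchor's total contribution is at most $2\sum_{\tau\in\text{block}}Y_{\tau,s}$. At a fixed layer, the blocks are disjoint over all $i$ and $J$. Hence
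$$\mathbb E\sum_{t\in\mathcal V_s}Y_{\tau(t,s),s}\le2\,\mathbb E\sum_{t\in\mathcal V_s}Y_{t,s}\le2\,\mathbb E\sum_tY_t .$$
Summing over the $S\le C\ell$ layers completes the proof. $\square$

**Proof of Lemma 3.6.** Let $\mathcal U$ be the set of rounds in which copy $s$ is trained. Membership in $\mathcal U$ is decided before $d_t$ is observed. For $t\in\mathcal U$, the label has conditional mean
$$\bar y_t=\bar d_t(p_t)-\hat\delta_{t,s}(p_t)=:f(a_{t,s})+g(x_t)+\zeta_t .$$
Always $|\zeta_t|\le3$. In these rounds $p_t\in A_{t,s_t}\subseteq A_{t,s}$, so on $\Gamma$ Lemma 3.3 gives $|\zeta_t|\le\varepsilon+\rho_s+\bar B\le\rho_s+2\bar B$. Therefore
$$\mathbb E\sum_{t\in\mathcal U}\zeta_t^2\le T(\rho_s+2\bar B)^2+9 .$$

Fix $H\in\mathcal H$ at finite uniform distance $\xi$ from $f(p)+g(x)$. Apply Assumption 2.3 to the examples of copy $s$ and take expectations. The conditional variances of the labels cancel, leaving
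$$\mathbb E\sum_{t\in\mathcal U}(\hat y_{t,s}-\bar y_t)^2\le R(H)+\mathbb E\sum_{t\in\mathcal U}\big(H(a_{t,s},x_t)-\bar y_t\big)^2 .$$
Using $(u+v)^2\le2u^2+2v^2$ twice, we obtain
$$\mathbb E\sum_{t\in\mathcal U}e_{t,s}^2\le2R(H)+4T\xi^2+6\,\mathbb E\sum_{t\in\mathcal U}\zeta_t^2 .$$

The event $\{s<s_t\}$ and the value $e_{t,s}$ are determined before the sign of round $t$ is drawn. Given this information, a round with $s<s_t$ belongs to $\mathcal U$ with probability at least $1/2$. So the expectation in the lemma is at most twice the left side above. Take the infimum over $H$, and absorb the additive constant using $T\rho_s^2\ge T4^{-S}\ge1/4$. $\square$

**Proof of Theorem 3.1.** Put $\lambda=\bar B+\sqrt{\mathcal R/T}$. We have $w_{t,s}\le1$, and $|e|\le u+e^2/(4u)$ for every $u>0$. Taking $u=2^{-s}+\lambda$ gives
$$v_{t,s}\le2\bar B+\lambda+\frac{e_{t,s}^2}{4(2^{-s}+\lambda)}.$$
By Lemma 3.6 and the identity $\rho_s^2=2^{-s}2^{-S}$,
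$$\mathbb E\sum_{t:\,s<s_t}v_{t,s}\le3T\lambda+CT\,\frac{\lambda^2+\rho_s^2}{2^{-s}+\lambda}\le CT(\lambda+2^{-S}).$$
Summing over layers yields $\mathbb E\sum_tY_t\le C\ell\big(T\bar B+\sqrt{T\mathcal R}+\sqrt{NT}\big)$. Now apply Lemma 3.5. $\square$

**Proof of Theorem 3.2.** Work on $\Gamma$, and let $s<s_t$. By Assumption 3.1, (4) and Lemma 3.4, every $p\in A_{t,s}$ satisfies
$$\kappa(p-p_t^*)^2\le12\cdot2^{-s}+Y_{t,s}+C/T.$$
Since $1/T\le C2^{-s}$, there is a constant $C_1$ with $\kappa w_{t,s}^2\le C_1(2^{-s}+Y_{t,s})$.

Put $u_{t,s}=|e_{t,s}|+2C_0\sqrt\ell\,\omega$. The definition of $B_{t,s}$ gives
$$v_{t,s}\le(w_{t,s}u_{t,s}-2^{-s})_++2C_0\sqrt\ell\,\varepsilon .$$
By the inequality of arithmetic and geometric means,
$$w_{t,s}u_{t,s}\le\frac{\kappa w_{t,s}^2}{C_1S}+\frac{C_1S}{\kappa}u_{t,s}^2\le2^{-s}+\frac{Y_{t,s}}S+\frac{C_1S}\kappa u_{t,s}^2 .$$
Consequently
$$Y_{t,s+1}\le\Big(1+\frac1S\Big)Y_{t,s}+\frac{C_1S}\kappa u_{t,s}^2+2C_0\sqrt\ell\,\varepsilon .$$
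Since $Y_{t,1}=0$ and $(1+1/S)^S\le3$, we obtain
$$Y_t\le C\ell\kappa^{-1}\sum_{s<s_t}u_{t,s}^2+C\ell^{3/2}\varepsilon .$$

Outside $\Gamma$ we use $Y_t\le S(3+2\bar B)\le C\ell^{3/2}$. Now apply Lemma 3.6, together with $T\rho_s^2\le\sqrt{NT}$ and $\bar B^2\le C\ell(\omega^2+\varepsilon)$. This gives
$$\mathbb E\sum_tY_t\le C\ell^3\kappa^{-1}\big(\mathcal R+\sqrt{NT}+T\omega^2+\varepsilon T\big).$$
Lemma 3.5 completes the proof. $\square$

### A.2 Proof of the lower bound

All demands in this subsection are Bernoulli with means in $[1/8,7/8]$. The Kullback–Leibler divergence between two such laws, with means $u$ and $v$, is at most $(u-v)^2/(v(1-v))\le10(u-v)^2$. We use the following form of Assouad's argument.

**Lemma A.1.** *Consider instances indexed by $\sigma\in\{\pm1\}^m$ that share the same independent contexts, with types in $[m]$. Let $q_i$ be the expected fraction of rounds of type $i$. Suppose there are thresholds $c_i$ such that, in a round of type $i$, every price with $\sigma_i(p-c_i)\le0$ loses at least $\lambda$. Let $P_\sigma$ be the law of the history, and let $\sigma^i$ be $\sigma$ with coordinate $i$ reversed. If*
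$$2^{-m}\sum_\sigma\sum_iq_i\,\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le\tfrac12,$$
*then the expected regret, averaged over $\sigma$, is at least $\lambda T/4$.*

*Proof.* Call such a price a mistake. Fix $t$ and condition on a context $x_t$ of type $i$. This does not change the law of the past. Every price is a mistake under $\sigma$ or under $\sigma^i$. By Pinsker's inequality, the two mistake probabilities therefore sum to at least $1-\sqrt{\mathrm{KL}(P_\sigma\|P_{\sigma^i})/2}$. Average over $t$, $x_t$ and $\sigma$, and apply Jensen's inequality. The average mistake probability is at least $1/4$. $\square$

**Proof of Theorem 3.3.** It suffices to prove each of the four terms separately. Let
$$f_0(p)=\frac1{3p},\qquad f_1(p)=\frac34-\frac p2 .$$
Let $L_0$ exceed both of their Hölder constants by $1$. Below, $h$ is the width of a perturbation and $\xi\in(0,1]$ is a small constant depending only on $\beta$. A sum of disjointly supported smooth bumps of width $h$ and height $\xi h^\beta$ has $\beta$-Hölder norm $\mathcal O(\xi)$, also after multiplication by $1/p$ on $[1/2,1]$. So for small $\xi$, all instances below satisfy Assumption 2.2 and have means in $[1/8,7/8]$.

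*The terms $\sqrt{mT}$ and $m$.* Use the contexts and effects of Definition 3.1, and put $\eta=\sqrt{m/T}/20$. For a fixed price effect, reversing one sign gives divergence at most $10(2\eta)^2\cdot2T/m=1/5$. Take every threshold equal to $3/4$.

With $f=f_0$, revenue is $1/3+\sigma_i\eta p$, so a mistake loses at least $\eta/4$. Lemma A.1 gives regret at least $\eta T/16=c\sqrt{mT}$.

With $f=f_1$, the loss at $p$ is $\frac12(p-\frac34-\sigma_i\eta)^2$. Assumption 3.1 holds, and a mistake loses at least $\eta^2/2$. Lemma A.1 gives regret at least $\eta^2T/8=cm$.

*The term $T^{\frac{\beta+1}{2\beta+1}}$.* This is the context-free bound of [4]. We include the standard argument for real $\beta$. Take $g=0$, $M=\lceil4T^{\frac1{2\beta+1}}\rceil$ and $h=1/(2M)$. Split $\mathcal I$ into $M$ intervals of length $h$. Under $f_0$, one of them is used at most $T/M$ times in expectation.

Add to $f_0$ a nonnegative smooth bump of height $\xi h^\beta$ supported inside that interval. The divergence from the original law to the new one is at most $10\xi^2h^{2\beta}T/M\le1/8$, so their total variation distance is at most $1/4$. In the new instance, the interval is used at most $T/M+T/4\le T/2$ times in expectation. Every other round loses at least $\xi h^\beta/2$. The regret is at least $\xi h^\beta T/4\ge cT^{\frac{\beta+1}{2\beta+1}}$.

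*The term $T^{\frac{2\beta-1}{4\beta-3}}$.* Put $M=\lceil T^{\frac1{4\beta-3}}\rceil$, $h=1/(8M)$ and $u=\xi h^{\beta-1}$. Fix a $g\in\mathcal G$ whose range contains $[0,1/8]$. Draw contexts uniformly from $M$ points at which $g$ takes the values $(i-\frac12)h$, and let $c_i=\frac34+(i-\frac12)h$.

Choose a smooth $\chi$ supported in $(-\frac12,\frac12)$, with $\chi(0)=0$ and $\chi'(0)=1$. For $\sigma\in\{\pm1\}^M$, define
$$Q_\sigma(p)=\xi h^\beta\sum_{i=1}^M\sigma_i\,\chi\Big(\frac{p-c_i}h\Big),\qquad f_\sigma(p)=f_1(p)+\frac{Q_\sigma(p)}p .$$
At type $i$, revenue equals $\frac12c_i^2-\frac12(p-c_i)^2+Q_\sigma(p)$. Since $\beta\ge2$, its second derivative lies in $[-\frac32,-\frac12]$ for small $\xi$. Its derivative at $c_i$ is $\sigma_iu$. So its maximizer $p^*$ is interior and satisfies
$$2u/3\le\sigma_i(p^*-c_i)\le2u .$$
Assumption 3.1 holds with $\kappa=1/4$, and a mistake loses at least $u^2/9$.

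At any price, only the bump with the nearest center can be nonzero, and $|\chi(v)|\le C|v|$. The chain rule for divergence gives
$$\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le Cu^2\,\mathbb E_\sigma\sum_t\min_i(p_t-c_i)^2\le Cu^2\big(8\,\mathbb E_\sigma[Reg(T)]+8Tu^2\big).$$
The second step uses $\min_i(p_t-c_i)^2\le2(p_t-p_t^*)^2+8u^2$ and Assumption 3.1.

Suppose that the average regret is at most $Tu^2$. The average divergence in Lemma A.1 is then at most $Cu^4T/M\le C\xi^4$, which is at most $1/2$ for small $\xi$. The lemma gives average regret at least $Tu^2/36$. So in either case, some instance has regret at least $Tu^2/36\ge cT^{\frac{2\beta-1}{4\beta-3}}$. $\square$

### A.3 Proofs for the contextual classes

**Proof of Proposition 4.1.** Use $N'$ equal bins. Let $\Phi(p)\in\mathbb R^{(k+1)N'}$ contain the Chebyshev features of $p$ in the block of its bin, and zeros elsewhere. There is a vector $\theta$ with
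$$\|\theta\|_2^2\le8N',\qquad\sup_p|f(p)-\Phi(p)^\top\theta|\le L(N')^{-\beta}.$$
This follows from Lemma B.1 if $L(N')^{-\beta}\le1$. Otherwise $\theta=0$ works.

For (i), apply Lemma B.3(i) to the features $(\Phi(p),x)$, with regularization $1/T$ and comparator $(\theta,\mu)$. The regret is at most $C\ell(\alpha+N')$. Clipping predictions to $[-1,2]$ can only reduce their loss.

For (ii), form one expert for each $g_0$. It runs the same linear forecaster on $\Phi(p)$ with labels $y-g_0(x)\in[-2,3]$, adds $g_0(x)$ to the prediction, and clips the result to $[-1,2]$. Combine the experts by Lemma B.3(ii). Against $H(p,x)=\Phi(p)^\top\theta+g_0(x)$, the regret is at most $18\ln(1/\pi(g_0))+C\ell N'$. The squared approximation error of $H$ is at most $2L^2(N')^{-2\beta}+2\|g-g_0\|_\infty^2$. $\square$

**Proof of Corollary 4.2.** *Upper bounds.* Let $\pi$ be uniform on a net of the class, with members clipped to $[-1,1]$. For sparse linear effects, a $1/T$-net of the coefficients on each support gives $\mathcal C(g)=\mathcal O(\alpha_0\ln(\alpha T))$. The choice $\alpha_0=\alpha$ covers the first row. For the Hölder ball, Lemma B.4 with $\eta=T^{-\beta_g/(2\beta_g+\alpha)}$ gives $\mathcal C(g)=\mathcal O(T^{\alpha/(2\beta_g+\alpha)})$. Now apply Proposition 4.1 and Theorems 3.1 and 3.2. Averaging the priors of at most $T$ classes increases each bound on $\mathcal C(g)$ by at most $\ln T$, which proves the last assertion.

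*Lower bounds.* For linear effects, let $\mathcal X$ be the unit $\ell_1$ ball, and draw contexts uniformly from the first $m$ basis vectors. Give these coordinates the coefficients $\pm\sqrt{m/T}/20$. This shows that the two linear classes are $\alpha$-rich and $\alpha_0$-rich.

For the Hölder ball, divide $[0,1]^\alpha$ into $m$ equal cubes and draw contexts uniformly from their centers. The ball contains all signed sums of bumps on these cubes whose height is at most a constant times $m^{-\beta_g/\alpha}$. It is therefore $m$-rich for some $m$ of order $T^{\alpha/(2\beta_g+\alpha)}$.

Each class contains the zero function and one eighth of the first coordinate function. Both parts of Theorem 3.3 therefore apply. $\square$

## B Related Material

**Lemma B.1 (Taylor's theorem, Markov's inequality and Chebyshev orthogonality).** *Let $U\subseteq\mathcal I$ be a closed interval of length $u$, and let $P_U$ be the degree-$k$ Taylor polynomial of $f$ at its left endpoint. On $U$, the function $f-P_U$ is $Lu^{\beta-1}$-Lipschitz and is bounded by $Lu^\beta$. If a polynomial of degree at most $k$ is bounded by $M$ on $U$, then its derivative is bounded by $2k^2M/u$ on $U$, and its Chebyshev coefficient vector on $U$ has squared norm at most $2M^2$.*

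**Lemma B.2 ([17, Theorem 1]).** *Let $\psi_t$ be predictable vectors, and let $\eta_t$ be adapted, conditionally centered and 1-sub-Gaussian. Put $\Lambda_t=I+\sum_{i\le t}\psi_i\psi_i^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{i\le t}\eta_i\psi_i\Big\|^2_{\Lambda_t^{-1}}\le\ln\det\Lambda_t+2\ln(1/\delta).$$

**Lemma B.3 ([18, Sections 11.8 and 3.3]).**

*(i) Consider at most $T$ examples with features in $\mathbb R^n$ of norm at most $Z$ and labels bounded by $M$. The Vovk–Azoury–Warmuth forecaster with regularization $\lambda$ has square-loss regret at most $\lambda\|\theta\|_2^2+nM^2\ln(1+TZ^2/\lambda)$ against every $\theta\in\mathbb R^n$.*

*(ii) Suppose that labels and expert predictions lie in $[-1,2]$. Exponentially weighted averaging with prior $\pi$ and rate $1/18$ has square-loss regret at most $18\ln(1/\pi(i))$ against expert $i$.*

**Lemma B.4 ([19]).** *For $\eta\in(0,1]$, the unit Hölder ball of exponent $\beta_g$ on $[0,1]^\alpha$ has an $\eta$-net in the uniform norm whose log-cardinality is at most a constant times $\eta^{-\alpha/\beta_g}$. The constant depends only on $\alpha$ and $\beta_g$.*
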